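\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title{On the Asplund theorem for cone-convex\\ and strongly cone-paraconvex mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an infinite-dimensional Banach space and $Y$ a nonzero Banach lattice. We prove that all continuous convex, or all continuous strongly paraconvex, mappings from $X$ to $Y$ are generically Fr\'echet differentiable if and only if $X$ is an Asplund space and every bounded linear operator from $X$ to $Y$ is L-weakly compact. For an arbitrary closed normal cone $K$ we characterize the uniform version of this property: it holds if and only if $X$ is superreflexive and, for some $q<p$, the space $X$ has type $p$ and $K$ has a lower $q$-estimate. For mappings from $L_p$, $1<p<\infty$, into $L_q$ or into the Schatten class $S_q$, both properties hold exactly when $q<\min\{p,2\}$.
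\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} Primary 49J50; Secondary 46G05, 46B42, 46B07, 52A41

\noindent{\bf Keywords:} Fr\'echet derivative, cone-convex mappings, strongly paraconvex mappings, normal cones, Asplund spaces, L-weakly compact operators, affine approximation

\section{Introduction}

A Banach space is an Asplund space if each continuous convex function on an open convex subset is \emph{generically} Fr\'echet differentiable, that is, on a dense $G_\delta$ set. Asplund \cite{As} showed that spaces with separable dual have this property. Rolewicz proved that on Asplund spaces the same conclusion holds for strongly paraconvex functions \cite{R1} and for strongly cone-paraconvex mappings into $\mathbb R^n$ \cite{R2}. He asked what happens when the range is infinite-dimensional \cite[Problem 4]{R2}.

For directional derivatives the role of the range is well understood. They exist when the range is weakly sequentially complete and the cone is normal. This is due to Valadier \cite{Va} in the convex case and to Bednarczuk and Le\'sniewski \cite{BL1} in the paraconvex case; for converse results see N\'emeth \cite{Ne} and Le\'sniewski \cite{Le}. Fr\'echet differentiability is more delicate, as is shown by the well-known convex mapping $x\mapsto|x|$ of $\ell_2$ into itself, which is nowhere Fr\'echet differentiable. The positive results known to us are of three kinds.
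\begin{itemize}
\item The cone has a bounded base. See Borwein \cite{B1} and, for paraconvex mappings between certain separable spaces, Bednarczuk and Le\'sniewski \cite{BL2}.
\item The mapping is order bounded. See Kirov \cite{Ki} and Borwein \cite{B2}. The latter paper characterizes the countably order complete Banach lattices which are admissible for this smaller class of mappings.
\item The space $L(X,Y)$ of bounded linear operators is separable and $Y$ is countably Daniell. See Vesel\'y and Zaj\'{\i}\v cek \cite{VZ}, where related conditions are also studied.
\end{itemize}
None of these covers a general continuous convex mapping from $L_2$ to $L_{3/2}$.

Throughout, $X$ is an infinite-dimensional real Banach space and $A\subset X$ is open and convex. The real Banach space $Y$ is ordered by a closed convex normal cone $K\ne\{0\}$, so that $y\le z$ means $z-y\in K$. Let $\alpha:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\alpha(t)/t\to0$ as $t\to0^+$, and let $k_0\in K$. Following \cite{R2}, we call $F:A\to Y$ \emph{strongly $\alpha$-$k_0$ paraconvex} if
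\begin{equation}\label{para}
F(\lambda x_1+(1-\lambda)x_2)\le\lambda F(x_1)+(1-\lambda)F(x_2)+\min\{\lambda,1-\lambda\}\,\alpha(\|x_1-x_2\|)k_0
\end{equation}
for $x_1,x_2\in A$ and $\lambda\in[0,1]$. We absorb multiplicative constants into $\alpha$ and assume $\|k_0\|\le1$. For short, \emph{paraconvex} will mean continuous and satisfying \eqref{para} for some $\alpha$ and $k_0$. The case $\alpha=0$ is that of \emph{$K$-convex} mappings. A positively homogeneous $K$-convex mapping is \emph{sublinear}.

In this paper we give conditions which are both necessary and sufficient.
\begin{itemize}
\item If $Y$ is a Banach lattice, all paraconvex mappings are generically Fr\'echet differentiable if and only if $X$ is Asplund and all operators in $L(X,Y)$ are L-weakly compact. Otherwise some continuous sublinear mapping is nowhere Fr\'echet differentiable (Theorem \ref{lattice}).
\item Generic Fr\'echet differentiability holds for all cones with a lower $q$-estimate, lattice or not, if and only if $X$ is Asplund and all operators in $L(X,\ell_q)$ are compact (Theorem \ref{cones}).
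\item For any given $X$ and $K$, there is always a point where the derivative approximates the mapping on a ball of definite size if and only if $X$ is superreflexive and $q(K)<p(X)$ (Theorem \ref{uniform}; the indices are defined in Section 2).
\end{itemize}
The last result should be compared with the theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{BJ}, by which uniform affine approximation of all Lipschitz mappings forces one of the two spaces to be finite-dimensional.

The proof in \cite{BL1} uses the almost monotone behaviour of difference quotients to pass from weak to norm convergence in one direction. We need this passage uniformly in all directions. We show that when it fails, subgradients taken at widely separated scales can be assembled into a single linear operator which violates the hypothesis.

\section{Preliminary facts}

Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$, and $B_X=B[0,1]$. Let $K^*$ be the cone of continuous functionals which are nonnegative on $K$, and let $B^+=\{y^*\in K^*:\|y^*\|\le1\}$. Normality of $K$ means that $0\le y\le z$ implies $\|y\|\le c\|z\|$ with a fixed $c$. It implies that $Y^*=K^*-K^*$ and that $\sup_{y^*\in B^+}|y^*(y)|$ is an equivalent norm on $Y$ (see \cite{AT}). Our main theorems are not affected by renorming $Y$, so we assume that
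\begin{equation}\label{norming}
\|k\|=\sup_{y^*\in B^+}y^*(k)\qquad\text{for }k\in K.
\end{equation}
In particular the norm is monotone on $K$. A lattice norm already satisfies \eqref{norming}. If $F$ satisfies \eqref{para} and $y^*\in B^+$, then the real function $y^*F=y^*\circ F$ satisfies \eqref{para} with the same $\alpha$ and with $k_0=1$.

For $1\le q<\infty$ we say that $K$ has a \emph{lower $q$-estimate} with constant $M$ if
\[
\Big(\sum_{n=1}^N\|k_n\|^q\Big)^{1/q}\le M\Big\|\sum_{n=1}^Nk_n\Big\|\qquad\text{for all $N$ and all }k_1,\dots,k_N\in K.
\]
Let $q(K)\in[1,\infty]$ be the infimum of such $q$. The space $X$ has \emph{type $p$} with constant $\tau$ if $\mathbb E\|\sum\eta_nh_n\|\le\tau(\sum\|h_n\|^p)^{1/p}$ for all finite families $(h_n)$, where the $\eta_n$ are independent random signs. Let $p(X)\in[1,2]$ be the supremum of such $p$.

\begin{example}\label{lower}
A cone with a bounded base, that is, one on which $\|k\|\le\varphi(k)$ for some $\varphi\in Y^*$, has a lower $1$-estimate. Every normal cone in a space of cotype $q$ has a lower $q$-estimate, because $\|\sum\pm k_n\|\le2\|\sum k_n\|$. The positive cones of $L_q(\mu)$ and of the self-adjoint part of the Schatten class $S_q$ also have a lower $q$-estimate, since their elements satisfy
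\begin{equation}\label{super}
\|a+b\|^q\ge\|a\|^q+\|b\|^q
\end{equation}
(see \cite{Mc} for $S_q$).
\end{example}

A Banach lattice $Y$ is always ordered by $K=Y_+$. We use the following facts from \cite[Sections 1.5 and 2.4]{MN}. The norm of $Y$ is order continuous if and only if every order bounded disjoint sequence in $Y_+$ tends to zero. In that case monotone order bounded sequences converge in norm, closed ideals are projection bands, and $Y$ is Dedekind complete. Hence, by the Hahn--Banach--Kantorovich theorem, every sublinear mapping into $Y$ has a linear minorant. An operator $T\in L(X,Y)$ is \emph{L-weakly compact} \cite[Section 3.6]{MN} if
\[
\|u_n\|\to0\quad\text{whenever the $u_n$ are pairwise disjoint and }0\le u_n\le|Th_n|\text{ with }h_n\in B_X.
\]

From the scalar theory we need one result.

\begin{theorem}[Rolewicz \cite{R1}]\label{rol}
A real paraconvex function on an open convex subset of an Asplund space is generically Fr\'echet differentiable.
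\end{theorem}

The following classical results are needed only for the uniform theorem.

\begin{theorem}\label{local}
\begin{itemize}
\item[(a)] {\rm(James \cite{Ja})} If $X$ is not superreflexive, there is $\gamma>0$ with the following property. For each $N$ there are $x_a^*\in B_{X^*}$, indexed by the $0$--$1$ words $a$ of length $|a|\le N$, such that $2x_a^*=x^*_{a0}+x^*_{a1}$ and $\|x^*_{a0}-x^*_{a1}\|\ge\gamma$ for $|a|<N$.
\item[(b)] {\rm(Pisier \cite{P1})} If $X$ is superreflexive, there are $\theta\in(1,2]$, $S>0$ and an equivalent norm $\|\cdot\|_0\ge\|\cdot\|$ such that $\|u+v\|_0^\theta+\|u-v\|_0^\theta-2\|u\|_0^\theta\le S\|v\|^\theta$ for all $u,v\in X$.
\item[(c)] {\rm(Maurey and Pisier \cite{MP}, applied to $X^*$, with the duality of type and cotype \cite{P2})} If $X$ is superreflexive and $p=p(X)$, then for each $N$ there are unit functionals $x_1^*,\dots,x_N^*$ with $(\sum|x_n^*(x)|^p)^{1/p}\le2\|x\|$ for all $x\in X$.
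\item[(d)] {\rm(Krivine \cite{Kr}, see \cite{Sc})} Let $Z$ be an infinite-dimensional Banach lattice. Let $\sigma\in[1,\infty]$ be the infimum of those $q$ for which $Z$ has a lower $q$-estimate on disjoint vectors. Then for each $N$ there are disjoint unit vectors $z_1,\dots,z_N\in Z_+$ with $\|\sum c_nz_n\|\le2\|c\|_\sigma$ for all $c\in\mathbb R^N$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{krivine}
For each $N$ there are unit vectors $k_1,\dots,k_N\in K$ with $\|\sum c_nk_n\|\le4\|c\|_{q(K)}$ for all $c\in\mathbb R^N$.
\end{lemma}

\begin{proof}
Let $(b_i)_{i\in I}$ list each unit vector of $K$ infinitely many times. By monotonicity, $\|c\|=\|\sum|c_i|b_i\|$ is a lattice norm on the finitely supported families $c$. Let $Z$ be the completion. The operator $Jc=\sum c_ib_i$ has norm at most $2$, maps $Z_+$ into $K$ and preserves norms on $Z_+$. Every finite sequence in $K$ is the image of a disjoint sequence in $Z_+$. Hence the index $\sigma$ of $Z$ equals $q(K)$, and we can take $k_n=Jz_n$ with $z_n$ from Theorem \ref{local}(d).
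\end{proof}

\section{Second difference quotients}

In this section $F:A\to Y$ is paraconvex and $D(F)$ is the set of its points of Fr\'echet differentiability. For $B[x,t]\subset A$ and $h\in B_X$ put
\[
Q_t(h)=\frac{F(x+th)-F(x)}t,\qquad\Delta_tF(x;h)=Q_t(h)+Q_t(-h),
\]
\[
m_F(x,t)=\sup_{h\in B_X}\|\Delta_tF(x;h)\|,\qquad\omega(t)=\sup_{0<s\le t}\frac{\alpha(2s)}s.
\]
The function $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0^+$.

Let $0<s\le t$. Taking $\lambda=s/t$ in \eqref{para} gives the monotonicity property of \cite[Section 3]{BL1}:
\begin{equation}\label{mono}
Q_s(h)\le Q_t(h)+\frac{\alpha(t)}tk_0\le Q_t(h)+\omega(t)k_0.
\end{equation}
From \eqref{para} with $\lambda=1/2$, and from \eqref{mono}, we get
\begin{equation}\label{mono2}
\Delta_tF(x;h)+\omega(t)k_0\in K,\qquad\Delta_tF(x;h)-\Delta_sF(x;h)+2\omega(t)k_0\in K.
\end{equation}
Together with \eqref{norming} this yields
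\begin{align}
m_F(x,s)&\le m_F(x,t)+4\omega(t),\label{mono3}\\
m_F(x,t)&\le\sup\{y^*\Delta_tF(x;h):y^*\in B^+,\ h\in B_X\}+2\omega(t).\label{scal}
\end{align}
If $F$ is $L$-Lipschitz on a set containing $B[x,t]$ and $B[x',t]$, then also
\begin{equation}\label{shift}
\|\Delta_tF(x;h)-\Delta_tF(x';h)\|\le4L\|x-x'\|/t.
\end{equation}
By \eqref{mono3} the limit $m_F(x)=\lim_{t\to0^+}m_F(x,t)$ exists. The usual differentiability criterion for convex functions takes the following form.

\begin{proposition}\label{crit}
\begin{itemize}
\item[(a)] $F$ is locally Lipschitz.
\item[(b)] $x\in D(F)$ if and only if $m_F(x)=0$. In that case, whenever $B[x,t]\subset A$,
\[
\|F(x+v)-F(x)-F'(x)v\|\le(m_F(x,t)+8\omega(t))\|v\|\qquad\text{for }\|v\|\le t.
\]
\item[(c)] $D(F)$ is a $G_\delta$ set. If it is not dense in $A$, then $m_F$ is bounded away from zero on some ball.
\end{itemize}
\end{proposition}

\begin{proof}
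(a) Let $\|F\|\le c$ on $B[x,2R]\subset A$, and let $u\ne v$ belong to $B[x,R]$. Apply \eqref{mono} at $u$ with $s=\|v-u\|$, $h=(v-u)/s$ and $t=s+R$. For $y^*\in B^+$ we obtain
\[
y^*(F(v)-F(u))\le R^{-1}(2c+\alpha(3R))\|v-u\|.
\]
It remains to exchange $u$ and $v$ and take the supremum over $B^+$.

(b) Necessity is clear. For $s\le t$ we have $-Q_s(h)\le Q_s(-h)+\omega(t)k_0\le Q_t(-h)+2\omega(t)k_0$, and therefore
\[
0\le Q_t(h)-Q_s(h)+\omega(t)k_0\le\Delta_tF(x;h)+3\omega(t)k_0.
\]
Thus $\|Q_t(h)-Q_s(h)\|\le m_F(x,t)+4\omega(t)$. If $m_F(x)=0$, it follows that $Q_s$ converges uniformly on $B_X$. The directional derivative $F'(x;\cdot)$ is sublinear by \eqref{para}, odd because $m_F(x)=0$, and bounded on $B_X$ by (a). Since $K$ is pointed, it is a bounded linear operator. For the estimate, let $s\to0^+$ in the last inequality, with $\|v\|$ in place of $t$, and use \eqref{mono3}.

(c) By \eqref{mono3} and \eqref{shift}, $m_F$ is upper semicontinuous. Apply the Baire theorem to the open sets $\{m_F<1/n\}$, whose intersection is $D(F)$.
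\end{proof}

\begin{example}\label{diag}
Let $\|x_n^*\|=1$ and $k_n\in K$. Suppose that the finite or infinite sum $F(x)=\sum|x_n^*(x)|k_n$ defines a continuous mapping on $X$. Then $F$ is sublinear and $\Delta_tF(x;h)=2\sum(|x_n^*(h)|-|x_n^*(x)|/t)^+k_n$. Hence
\begin{equation}\label{diagest}
m_F(x,t)\ge2\sup_n\big(1-|x_n^*(x)|/t\big)\|k_n\|.
\end{equation}
If $x_n^*\to0$ weak$^*$ and $\inf\|k_n\|>0$, then $F$ is nowhere Fr\'echet differentiable.
\end{example}

We call $x\in A$ a \emph{hidden singularity} of $F$ if there are $\eps>0$, $t_n\downarrow0$, $h_n\in B_X$ and $y_n^*\in B^+$ such that
\begin{equation}\label{hidden}
y_n^*\Delta_{t_n}F(x;h_n)\ge\eps\quad\text{and}\quad x\in D(y_n^*F)\qquad\text{for every }n.
\end{equation}

\begin{proposition}\label{select}
\begin{itemize}
\item[(a)] If $X$ is Asplund and $D(F)$ is not dense in $A$, then $F$ has a hidden singularity.
\item[(b)] If $F(A)$ is separable, there is $\varphi\in K^*$ such that every point of $D(\varphi F)\setminus D(F)$ is a hidden singularity.
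\end{itemize}
\end{proposition}

\begin{proof}
(a) By Proposition \ref{crit} there are $\eps,t_0>0$ and an open ball $U_0$ such that $U_0+t_0B_X\subset A$ and $m_F>\eps$ on $U_0$. Suppose that an open ball $U_{n-1}\subset U_0$ with centre $z$ has been chosen. By \eqref{scal} there are $t_n<t_{n-1}/2$, $h_n\in B_X$ and $y_n^*\in B^+$ with $y_n^*\Delta_{t_n}F(z;h_n)>\eps$. By Theorem \ref{rol}, $D(y_n^*F)=\bigcap_iV_{n,i}$ with each $V_{n,i}$ open and dense in $A$. Choose an open ball $U_n$ of radius less than $1/n$ such that
\[
\overline{U_n}\subset U_{n-1}\cap\bigcap_{i,j\le n}V_{j,i}\qquad\text{and}\qquad y_n^*\Delta_{t_n}F(\cdot\,;h_n)>\eps\ \text{ on }U_n.
\]
The common point of the balls $U_n$ satisfies \eqref{hidden}.

(b) Let $Y_0$ be the closed linear span of $F(A)\cup\{k_0\}$. Choose $z_i^*\in B^+$ with $\|k\|=\sup_iz_i^*(k)$ for $k\in K\cap Y_0$, and put $\varphi=\sum2^{-i}z_i^*$. We have $0\le z_i^*\le2^i\varphi$ on $K$. So \eqref{mono2} and Proposition \ref{crit}(b) give $D(\varphi F)\subset D(z_i^*F)$ for all $i$. Inequality \eqref{scal} remains true with $\{z_i^*\}$ in place of $B^+$. Hence at a point of $D(\varphi F)$ with $m_F(x)>0$ we can satisfy \eqref{hidden} with $y_n^*\in\{z_i^*\}$.
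\end{proof}

The next two propositions produce linear operators from second differences. The first of them will be used both for lattices and for $Y=\mathbb R$.

\begin{proposition}\label{subgrad}
Let $Y$ be a Banach lattice with order continuous norm. Let $F$ be $1$-Lipschitz on $B(x,R)\subset A$, and put $G(v)=F(x+v)+F(x-v)-2F(x)$. For $0<t<R$ and $h\in B_X$ there are $T\in L(X,Y)$ and $e\in Y_+$ such that $\|e\|\le6t$,
\begin{align}
Th&\ge\Delta_tF(x;h)-2\omega(t)k_0,\label{sub1}\\
|Tv|&\le G(v)+e+2\alpha(\|v\|+t)k_0\qquad\text{for }\|v\|<R.\label{sub2}
\end{align}
\end{proposition}

\begin{proof}
We first check that every paraconvex mapping into $Y$ has directional derivatives; for weakly sequentially complete $Y$ this is the main theorem of \cite{BL1}. Fix a point and a direction $u\in B_X$. If $s_n\downarrow0$ and $\sum\omega(s_n)<\infty$, then by \eqref{mono} the sequence $Q_{s_n}(u)+\sum_{j\ge n}\omega(s_j)k_0$ decreases. It is bounded below by $-Q_{s_1}(-u)-2\omega(s_1)k_0$, so $Q_{s_n}(u)$ converges. Any two such sequences $(s_n)$ can be merged into one, and every positive null sequence has a subsequence of this kind. Hence $\lim_{s\to0^+}Q_s(u)$ exists.

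The mapping $G$ is even and $2$-Lipschitz on $B(0,R)$, and it satisfies \eqref{para} with $2\alpha$ in place of $\alpha$. Its directional derivative $G'(th;\cdot)$ is sublinear, so it has a linear minorant $T$. From $|Tu|\le|G'(th;u)|+|G'(th;-u)|$ we get $\|T\|\le4$. Letting $s\to0^+$ in the first inequality of \eqref{mono}, written for $G$ at $th$, we obtain
\[
T(v-th)\le G(v)-G(th)+2\alpha(\|v-th\|)k_0\qquad\text{for }\|v\|<R.
\]
The choice $v=0$ gives \eqref{sub1}. Using both $v$ and $-v$ gives \eqref{sub2} with $e=|T(th)-G(th)|$, and $\|e\|\le4t+2t$.
\end{proof}

A general cone offers no notion of disjointness. In its place we use the increments of $\Delta_sF$ over disjoint intervals of scales $s$. By \eqref{mono2} they are almost positive, and their sum telescopes.

\begin{proposition}\label{scales}
Let $K$ have a lower $q$-estimate with constant $M$, and let $F$ be $1$-Lipschitz on $B(x,R)\subset A$. Let $n$ range over $\{1,\dots,N\}$ or over $\mathbb N$. Suppose that $R>s_n>t_n>s_{n+1}>0$, $h_n\in B_X$, $y_n^*\in B^+$ and $\delta_n>0$ satisfy $\sum\delta_n\le1$ and
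\[
y_n^*\Delta_{t_n}F(x;h_n)\ge\eps,\qquad m_{y_n^*F}(x,s_{n+1})\le\delta_n,\qquad t_n\le\delta_ns_n,\qquad\omega(s_n)\le\delta_n.
\]
Then there are $x_n^*\in X^*$ such that
\[
x_n^*(h_n)\ge\eps-2\delta_n\qquad\text{and}\qquad\Big(\sum_n|x_n^*(h)|^q\Big)^{1/q}\le(6M+9)\|h\|\quad\text{for }h\in X.
\]
\end{proposition}

\begin{proof}
Let $x_n^*$ be the functional which Proposition \ref{subgrad} gives for $y_n^*F$, $t_n$ and $h_n$. The first assertion follows from \eqref{sub1}. Fix $h\in B_X$ and put
\[
d_n=\Delta_{s_n}F(x;h)-\Delta_{s_{n+1}}F(x;h)+2\omega(s_n)k_0\in K.
\]
By \eqref{sub2} with $v=s_nh$,
\[
|x_n^*(h)|\le y_n^*\Delta_{s_n}F(x;h)+6t_n/s_n+2\omega(s_n)\le y_n^*(d_n)+9\delta_n\le\|d_n\|+9\delta_n.
\]
Since $\|\Delta_sF(x;h)\|\le2$, every sum $d_1+\dots+d_n$ has norm at most $4+2\sum\delta_j\le6$. Hence $(\sum\|d_n\|^q)^{1/q}\le6M$, and the second assertion follows.
\end{proof}

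\section{Main results}

We begin with lattice-valued mappings.

\begin{theorem}\label{lattice}
Let $X$ be an infinite-dimensional Banach space and $Y\ne\{0\}$ a Banach lattice. The following are equivalent.
\begin{itemize}
\item[(i)] Every paraconvex mapping from an open convex subset of $X$ into $Y$ is generically Fr\'echet differentiable.
\item[(ii)] Every continuous sublinear mapping $X\to Y$ is Fr\'echet differentiable at some point.
\item[(iii)] $X$ is an Asplund space and every $T\in L(X,Y)$ is L-weakly compact.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). If $X$ is not Asplund, it has a nowhere Fr\'echet differentiable equivalent norm \cite[Section I.5]{DGZ}. Its product with a nonzero positive vector contradicts (ii).

Suppose that the norm of $Y$ is not order continuous. Then some interval $[0,u]$ contains a disjoint sequence $(u_n)$ with $\inf\|u_n\|>0$. By the Josefson--Nissenzweig theorem \cite[Chapter XII]{Di} there are unit functionals $x_n^*$ tending weak$^*$ to zero. Since $\|\sum c_nu_n\|\le\|u\|\max|c_n|$ for finite sums, the mapping $\sum|x_n^*(x)|u_n$ is well defined and Lipschitz. By Example \ref{diag} it contradicts (ii). So the norm is order continuous.

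Now suppose that $T$ is not L-weakly compact. Take $h_n\in B_X$ and disjoint $u_n$ with $0\le u_n\le|Th_n|$ and $\|u_n\|\ge\eps>0$. Let $F(x)=|Tx|$. The identity $|a+b|+|a-b|=2(|a|\vee|b|)$ gives
\[
\Delta_tF(x;h_n)=2\big(|Th_n|-t^{-1}|Tx|\big)^+\ge2\big(u_n-u_n\wedge t^{-1}|Tx|\big)\ge0.
\]
The sequence $u_n\wedge t^{-1}|Tx|$ is disjoint and order bounded, so it tends to zero. Thus $m_F(x,t)\ge2\eps$ for all $x$ and $t$, contrary to (ii).

(iii)$\Rightarrow$(i). By Propositions \ref{crit}(c) and \ref{select}(a) it suffices to show that a paraconvex mapping $F$ has no hidden singularity. The hypothesis on operators, applied to those of rank one, shows that the norm of $Y$ is order continuous.

Suppose that \eqref{hidden} holds at $x$. After multiplying $F$ by a positive constant and dropping finitely many indices, we may assume that $F$ is $1$-Lipschitz on $B(x,R)\subset A$ and that $t_n<R$. Put
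\[
k_n=\Delta_{t_n}F(x;h_n)+\omega(t_n)k_0\ge0\quad(n\ge1),\qquad\varphi=\sum_i2^{-i}y_i^*.
\]
The sequence $(k_n)$ is bounded and $y_n^*(k_n)\ge\eps$. For each $i$ we have $\lim_ny_i^*(k_n)=0$, because $x\in D(y_i^*F)$. Hence $\varphi(k_n)\to0$. Keeping $\varphi$ fixed, we pass to a subsequence with $\sum\varphi(k_n)<\infty$ and $\sum t_n<\infty$.

\emph{Step 1: disjoint minorants of the $k_n$.} This is a version of the Kadec--Pe\l czy\'nski argument \cite{KP}. The closed ideal $I=\{y:\varphi(|y|)=0\}$ is a projection band. Let $w_n$ be the component of $k_n$ in the complementary band $I^d$. Since $y_n^*$ vanishes on $I$, we have $\|w_n\|\ge\eps$.

For $u\ge0$, the vectors $v_j=\sup_{n\ge j}(w_n\wedge u)\in I^d$ decrease, and $\varphi(v_j)\le\sum_{n\ge j}\varphi(k_n)$. Their norm limit therefore lies in $I\cap I^d=\{0\}$. Thus $\|w_n\wedge u\|\to0$ for every $u\ge0$. Passing to a further subsequence, we may assume that $\|w_i\wedge w_n\|\le2^{-i-n}\eps$ for $i\ne n$. Put
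\[
u_n=\Big(w_n-\sum_{i\ne n}w_i\wedge w_n\Big)^+.
\]
Then $0\le u_n\le k_n$ and $\|u_n\|\ge\eps/2$. The $u_n$ are pairwise disjoint, since $u_n\le(w_n-w_i)^+$ for $i\ne n$.

\emph{Step 2: the operator.} Let $T_n$ and $e_n$ be given by Proposition \ref{subgrad} for $t_n$ and $h_n$. As $\sum t_n<\infty$, the vector $e=\sum e_n+2\alpha(2R)k_0$ is well defined. By \eqref{sub2},
\[
|T_nv|\le|G(v)|+e\qquad\text{for all $n$ and all }\|v\|<R.
\]
Let $P_n$ be the projection onto the band generated by $u_n$. These bands are pairwise disjoint, so the partial sums of $\sum|P_nT_nv|$ are bounded above by $|G(v)|+e$. By order continuity the series
\[
Tv=\sum_nP_nT_nv
\]
converges for $\|v\|<R$, and $\|Tv\|\le2R+\|e\|$ there. So it defines an operator $T\in L(X,Y)$. By \eqref{sub1},
\[
|Th_n|\ge P_nTh_n=P_nT_nh_n\ge P_n\big(k_n-3\omega(t_n)k_0\big)\ge u_n-3\omega(t_n)k_0.
\]
The vectors $(u_n-3\omega(t_n)k_0)^+$ are thus dominated by $|Th_n|$. They are pairwise disjoint and have norm at least $\eps/2-3\omega(t_n)$. Hence $T$ is not L-weakly compact, a contradiction.
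\end{proof}

The second theorem needs no lattice structure. It says that among the cones with a lower $q$-estimate, the positive cone of $\ell_q$ is the worst one.

\begin{theorem}\label{cones}
Let $X$ be an infinite-dimensional Banach space and $1\le q<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] For every Banach space $Y$ ordered by a closed normal cone with a lower $q$-estimate, every paraconvex mapping from an open convex subset of $X$ into $Y$ is generically Fr\'echet differentiable.
\item[(ii)] Every continuous sublinear mapping $X\to\ell_q$ is Fr\'echet differentiable at some point.
\item[(iii)] $X$ is an Asplund space and every $T\in L(X,\ell_q)$ is compact.
\end{itemize}
\end{theorem}

\begin{proof}
Again (i)$\Rightarrow$(ii) is trivial. If $T\in L(X,\ell_q)$ is not compact, there are $h_n\in B_X$ and disjoint finite sets $I_n\subset\mathbb N$ with $\inf\|1_{I_n}Th_n\|>0$, so $T$ is not L-weakly compact. Hence (ii)$\Rightarrow$(iii) follows from Theorem \ref{lattice}.

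For (iii)$\Rightarrow$(i) we again exclude hidden singularities. Suppose that \eqref{hidden} holds at $x$ and that $F$ is $1$-Lipschitz on $B(x,R)\subset A$. Put $\delta_n=2^{-n}\min\{1,\eps/2\}$ and choose $s_1<R$ with $\omega(s_1)\le\delta_1$. Given $s_n$, select a triple from \eqref{hidden}, relabelled $(t_n,h_n,y_n^*)$, with $t_n\le\delta_ns_n$. Since $x\in D(y_n^*F)$, there is $s_{n+1}<t_n$ with
\[
m_{y_n^*F}(x,s_{n+1})\le\delta_n\qquad\text{and}\qquad\omega(s_{n+1})\le\delta_{n+1}.
\]
Proposition \ref{scales} now gives a bounded operator $Th=(x_n^*(h))_n$ from $X$ to $\ell_q$. The $n$-th coordinate of $Th_n$ is at least $\eps/2$, so $T$ is not compact.
\end{proof}

In both proofs hidden singularities were excluded without using the Asplund property. Proposition \ref{select}(b) therefore gives a pointwise reduction to a single real function.

\begin{corollary}\label{point}
Assume that $Y$ is a Banach lattice and all operators in $L(X,Y)$ are L-weakly compact, or that $K$ has a lower $q$-estimate and all operators in $L(X,\ell_q)$ are compact. Then for every paraconvex $F:A\to Y$ with separable range there is $\varphi\in K^*$ such that $D(F)=D(\varphi F)$.
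\end{corollary}

If in addition $X^*$ is separable and $F$ is $K$-convex, the scalar theorems of \cite{PZ} and \cite{LP} show that $A\setminus D(F)$ is angle-small and $\Gamma$-null. This is the conclusion obtained in \cite{VZ} for separable $L(X,Y)$.

For the uniform theorem we replace Theorem \ref{rol} by a standard perturbation argument; compare \cite[Section 2]{BJ}.

\begin{lemma}\label{smooth}
Let $X$ be superreflexive. There is $\kappa\ge1$ with the following property. If $0<\delta\le1/2$, $s=\delta^\kappa\rho$ and $f:B[z,\rho]\to\mathbb R$ is $1$-Lipschitz, then there is $z'\in B[z,\rho/2]$ such that
\[
f(z'+sh)+f(z'-sh)-2f(z')\le\delta s\qquad\text{for all }h\in B_X.
\]
\end{lemma}

\begin{proof}
We may assume that $z=0$, $\rho=1$ and $f(0)=0$. With the notation of Theorem \ref{local}(b), fix $\kappa\ge1$ such that $8S\delta^{\kappa(\theta-1)}\le\delta$ for all $\delta\le1/2$. Let $g(u)=f(u)-4\|u\|_0^\theta$ on $B_X$, and choose $z'$ with $g(z')>\sup g-\delta s/4$. We have $g(0)=0$, while $g(u)\le\|u\|-4\|u\|^2\le-1/2$ for $\|u\|\ge1/2$. So $\|z'\|<1/2$. Comparing $g(z'\pm sh)$ with $g(z')$, we see that the second difference of $f$ is at most $4Ss^\theta+\delta s/2\le\delta s$.
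\end{proof}

\begin{theorem}\label{uniform}
Let $X$ be an infinite-dimensional Banach space, and let $K\ne\{0\}$ be a closed convex normal cone in a Banach space $Y$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\eps>0$ there is $r\in(0,1/2)$ with the following property. Each $1$-Lipschitz paraconvex $F:B(x_0,R)\to Y$ with $\omega(R)\le r$ is Fr\'echet differentiable at a point $x\in B[x_0,R/2]$ at which
\[
\|F(x+v)-F(x)-F'(x)v\|\le\eps\|v\|\qquad\text{for all }\|v\|\le rR.
\]
\item[(ii)] For every $\eps>0$ there is $r>0$ with the following property. For each $1$-Lipschitz $K$-convex $F:X\to Y$ there are a ball $B[x,\rho]\subset B_X$ with $\rho\ge r$ and an affine mapping $\Lambda$ such that $\|F-\Lambda\|\le\eps\rho$ on $B[x,\rho]$.
\item[(iii)] $X$ is superreflexive and $q(K)<p(X)$.
\end{itemize}
In that case, if $0<1/\beta<1/q(K)-1/p(X)$, then (i) holds for $\eps\le1$ with $r=\exp(-c\,\eps^{-\beta})$, where $c$ does not depend on $\eps$.
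\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii). The approximation in (ii) gives $m_F(x,r)\le m_F(x,\rho)\le4\eps$. So it suffices to show, when (iii) fails, that there is $c_0>0$ such that for each $r>0$ some $1$-Lipschitz $K$-convex $F$ satisfies $m_F(\cdot,r)\ge c_0$ on $B_X$.

Suppose first that $X$ is not superreflexive. With the functionals of Theorem \ref{local}(a), put
\[
f(x)=\max_{|a|\le N}\big(x_a^*(x)-3|a|/N\big).
\]
This function is convex and $1$-Lipschitz. For $x\in B_X$ the empty word contributes at least $-1$, and words of length $N$ contribute at most $-2$. So the maximum is attained at some $a$ with $|a|<N$. Using the words $a0$ and $a1$ we obtain
\[
f(x+rh)+f(x-rh)\ge2f(x)+r(x_{a0}^*-x_{a1}^*)(h)-6/N.
\]
Hence $m_f(x,r)\ge\gamma-6/(Nr)\ge\gamma/2$ for large $N$. We take $F=f\cdot k$ with a unit vector $k\in K$.

Suppose next that $X$ is superreflexive and $p=p(X)\le q(K)$. Take $x_n^*$ from Theorem \ref{local}(c) and $k_n$ from Lemma \ref{krivine}. Since $\|\cdot\|_{q(K)}\le\|\cdot\|_p$, the mapping $F(x)=\frac18\sum_{n\le N}|x_n^*(x)|k_n$ is $1$-Lipschitz. For each $x\in B_X$ there is $n$ with $|x_n^*(x)|\le2N^{-1/p}$. By \eqref{diagest}, $m_F(\cdot,r)\ge1/8$ on $B_X$ for large $N$.

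(iii)$\Rightarrow$(i). Fix $q(K)<q<p<p(X)$. Let $M$ be the constant of the lower $q$-estimate and $\tau$ the type $p$ constant. Given $0<\eps\le1$, let $N$ be the least positive integer with
\begin{equation}\label{N}
N^{1/q-1/p}>2\tau(6M+9)/\eps,
\end{equation}
and put $\delta=\eps/(100N)$ and $r=\delta^{(\kappa+2)N}$. Replacing $F$ by $F(x_0+R\,\cdot)/R$, we may assume that $x_0=0$, $R=1$ and $\omega(1)\le r\le\delta$. We claim that
\begin{equation}\label{claim}
m_F(z,t)\le2\eps\qquad\text{for some }z\in B[0,1/4]\text{ and }t\in[r,1/4].
\end{equation}

Suppose not. Define $s_1=1/4$, $t_n=\delta s_n$ and $s_{n+1}=\delta^{\kappa+1}t_n$, so that $r\le t_n\le1/4$ for $n\le N$. Start with $z_1=0$. Given $z_n\in B[0,1/4]$ with $n\le N$, inequality \eqref{scal} provides $h_n\in B_X$ and $y_n^*\in B^+$ with
\[
y_n^*\Delta_{t_n}F(z_n;h_n)>2\eps-2\delta.
\]
Apply Lemma \ref{smooth} to $y_n^*F$ on $B[z_n,\delta t_n]$. Together with the lower bound in \eqref{mono2}, it gives $z_{n+1}$ such that
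\[
\|z_{n+1}-z_n\|\le\delta t_n/2\qquad\text{and}\qquad m_{y_n^*F}(z_{n+1},s_{n+1})\le\delta.
\]
We have $\|z_j-z_n\|\le\delta t_n$ for $j\ge n$. In particular the points stay in $B[0,1/4]$.

Put $x=z_{N+1}$. By \eqref{shift}, for $n\le N$,
\[
y_n^*\Delta_{t_n}F(x;h_n)\ge2\eps-6\delta\ge\eps,\qquad m_{y_n^*F}(x,s_{n+1})\le\delta+4\delta^2\le2\delta.
\]
So Proposition \ref{scales} applies on $B(x,1/2)$ with $\delta_n=2\delta$, and its functionals satisfy $x_n^*(h_n)\ge\eps/2$. Averaging over signs and using H\"older's inequality, we get
\[
\frac{N\eps}2\le\sum_{n=1}^Nx_n^*(h_n)=\mathbb E\sum_{n=1}^N\eta_nx_n^*\Big(\sum_{j=1}^N\eta_jh_j\Big)\le N^{1-1/q}(6M+9)\,\tau N^{1/p}.
\]
This contradicts \eqref{N} and proves \eqref{claim}.

For any $\eps'\in(0,1]$, the claim also applies with $\eps'$ to every sufficiently small ball in $B(0,1)$, after rescaling. By \eqref{mono3}, each such ball contains a point where $m_F\le3\eps'$. Hence $D(F)$ is dense by Proposition \ref{crit}(c).

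Take $z$ and $t$ from \eqref{claim}, and choose $x\in D(F)$ with $\|x-z\|\le\eps t/4$. Then $m_F(x,t)\le3\eps$ by \eqref{shift}. Proposition \ref{crit}(b) gives the inequality in (i) with $3\eps+8\delta\le4\eps$ in place of $\eps$, which proves (i). Finally,
\[
\log(1/r)=O\big(\eps^{-pq/(p-q)}\log(2/\eps)\big),
\]
and $p,q$ can be chosen so that $pq/(p-q)<\beta$.
\end{proof}

\begin{example}\label{Lq}
Let $1\le q<\infty$, and let $Y$ be $L_q[0,1]$ or the self-adjoint part of $S_q$. The cone has a lower $q$-estimate, and $\ell_q$ embeds into $Y$ by a positive isometry. By Theorem \ref{cones}, all continuous convex (or all paraconvex) mappings from $X$ to $Y$ are generically Fr\'echet differentiable if and only if $X$ is Asplund and every operator from $X$ to $\ell_q$ is compact.

For $X=L_p[0,1]$ with $1<p<\infty$, this happens exactly when $q<\min\{p,2\}$. Indeed, $p(X)=\min\{p,2\}$, so in this range even Theorem \ref{uniform} applies. Outside it, the projection onto a complemented copy of $\ell_{\min\{p,2\}}$ yields a noncompact operator into $\ell_q$. For these pairs $L(X,Y)$ contains $L(\ell_2,\ell_2)$ and is nonseparable, and for $q>1$ the cone has no bounded base.
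\end{example}

\begin{example}
The generic and the uniform properties are different. Let $X=\ell_2$ and $Y=(\bigoplus_n\ell_\infty^n)_{\ell_1}$. This lattice has the Schur property and an order continuous norm. So every operator from $X$ to $Y$ is compact, and hence L-weakly compact. The conditions of Theorem \ref{lattice} hold, while those of Theorem \ref{uniform} fail because $q(Y_+)=\infty$.
\end{example}

\begin{remark}
For $K$-convex mappings from a Hilbert space into the spaces of Example \ref{Lq} with $q<2$, there is a dense set of points $x$ at which
\[
\|F(x+v)-F(x)-F'(x)v\|=O(\|v\|^{2/q}).
\]
The argument resembles the variational proof of Pitt's theorem in \cite{FZ}. Subtracting the tangent at one point of $D(F)$, we may assume that $F\ge0$. Let $\psi=\|F\|^q$. The Borwein--Preiss principle \cite{BP} gives a dense set of points $x$ at which $\psi$ minus a continuous quadratic polynomial has a local maximum. At such a point put $2d=F(x+v)+F(x-v)-2F(x)\in K$. By \eqref{super}, for small $v$,
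\[
2\|d\|^q\le2\|F(x)+d\|^q-2\psi(x)\le\psi(x+v)+\psi(x-v)-2\psi(x)\le c\|v\|^2,
\]
and Proposition \ref{crit}(b) applies. The exponent is optimal: the mapping $F(x)=(|x_n|^{2/q})_n$ from $\ell_2$ to $\ell_q$ satisfies $m_F(x,t)\ge2t^{2/q-1}$ for all $x$ and $t$.
\end{remark}

\begin{remark}
If both $X$ and $Y$ are Hilbert spaces, the bounded base assumed in \cite{B1,BL2} is also necessary, whatever the normal cone. Indeed, suppose that $K$ has no bounded base. Since $Y^*=K^*-K^*$, no inequality $\|k\|\le\sum_{i\le n}|y_i^*(k)|$ can hold on $K$. So $0$ lies in the weak closure of the unit vectors of $K$, and $K$ contains a weakly null sequence of unit vectors. A subsequence satisfies $\|\sum c_nk_n\|\le2\|c\|_2$, and Example \ref{diag} applies with orthonormal $x_n^*$.

For an individual non-lattice cone in a general Banach space, Theorem \ref{uniform} settles the uniform property, but for the generic property Theorem \ref{cones} gives only a sufficient condition. We do not know an exact criterion in that generality.
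\end{remark}

\end{document}
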